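# The Price of Stall-Free Playback: Spare Capacity and Optimal Stall Tails in CDN-based Video Streaming

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much bandwidth does a content distribution network (CDN) need, beyond its mean load, to keep video from stalling? We study this question for Poisson requests, unicast delivery, static cache placement, links of fixed capacity, and videos that are watched to the end. Suppose that videos last at most $L$ seconds, players buffer $B\le L$ seconds, and delivery paths have at most $H$ links. We prove that
$$\Theta\big((L/B)\,(H+\ln(1/\varepsilon))\big)$$
spare streams per link are sufficient, and in the worst case necessary, to keep the mean stall of every video at most $\varepsilon B$. This number does not depend on the traffic volume or on the size of the network or catalog. Sufficiency follows from a non-asymptotic bound on the stall duration tail probability (SDTP) and its integral, valid for arbitrary topologies and for dynamic redirection among caches. Necessity holds even for policies that know the future. For large systems satisfying a resource pooling condition, we also find the optimal stall distribution exactly: an online policy has an explicit exponential limiting SDTP, and it asymptotically minimizes a traffic-weighted expected excess stall at all thresholds simultaneously.

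## I. Introduction

Video traffic is large enough that a few percent of idle CDN capacity is a substantial cost. Operators keep this reserve because requests arrive at random, and a shortage of bandwidth freezes playback. If every video is sent at its playback rate, a link carrying $n$ streams on average needs a reserve of order $\sqrt n$ to make overload rare, as in classical many-server systems [15]. Stored video can also be sent early, so the players' buffers can take over part of the work of the reserve.

Alabbasi et al. [1] proposed the SDTP, $\Pr(\Gamma^{(i)}>\sigma)$, as a measure of quality of experience, where $\Gamma^{(i)}$ is the total stall of a request for video $i$. They asked how caching and resource allocation determine it, and identified state-dependent redirection of requests as the main obstacle. Their FastTrack framework assigns requests at random to first-come-first-served streams and locally optimizes an upper bound on the SDTP. This leaves open what the network itself permits, and how much capacity a given stall guarantee costs.

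In this paper, we optimize over all policies. The main difficulty is that a stall depends on the whole download trajectory, along which the speeds are strongly correlated. We choose an allocation under which the network seen by a request is stationary when time is measured in *seconds of video received*. A stall forces a running average of this stationary process above a threshold, and the maximal ergodic theorem bounds that event without any information about correlations. The lower bounds come from a conservation argument: the buffers can absorb only a bounded amount of backlog, and any further backlog is overdue video.

Our contributions, all for the model of Section III, are as follows.

- We bound the SDTP of an online policy in every network with positive spare capacity, at every scale (Theorem 1). The bound is expressed through the dual function of the static routing problem.
- We determine the optimal stall distribution in the large-system limit, for a fixed catalog under complete resource pooling (Theorem 2). Optimality is with respect to a weighted expected excess stall $\mathbb E(\Gamma-\sigma)_+$, for all $\sigma$ at once.
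- We determine the worst-case spare capacity needed for a stall guarantee, within a factor of 16 (Theorem 3).
- For the origin–cache–router architecture of [1], we show that one linear program gives a striped placement with maximal spare capacity and an explicit SDTP guarantee (Corollary 3).

Section II reviews earlier work, and Section III gives the model. Section IV analyzes download and play times, which Section V uses to bound the SDTP. Section VI contains the optimality results. Section VII evaluates the formulas, and Section VIII concludes. Longer proofs are in the appendices.

## II. Related Work

Stall bounds under probabilistic scheduling are given in [1]–[3]. They concern particular families of policies and have no converse over all policies. Xu et al. [4] compute starvation probabilities on one processor-sharing link with exponential or hyperexponential video lengths. Combes et al. [5] prove limits for a single user streaming over several random channels. The idea of pooling client buffers through prefetching appears in [6], and prefix caching in [7].

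Our allocation is a Whittle network, and we use the insensitivity theory of [8], [9]. With fixed routes and no pacing, it is Massoulié's store-and-forward allocation [8], [10], written in the integral form used for closed queueing networks in [11]. Mean response times with replicated content are computed in [12]. Combined with pacing, the known mean formulas for store-and-forward already bound the mean stall by $HL/\delta$ when each link has $\delta$ spare streams. That bound calls for a reserve proportional to $H/\varepsilon$, whereas we show that the correct order is $H+\ln(1/\varepsilon)$. The closest precedents for Lemma 2 are [13], [14], which bound sojourn time moments in a single processor-sharing system through the slowdown of an infinitesimal job.

A bounded number of spare servers is the non-degenerate slowdown regime of [16]. Theorem 2 uses the workload and resource pooling ideas of [17], and its policy is inspired by the heavy-traffic behavior of earliest-deadline-first scheduling [18]. Here each request has a continuum of deadlines, its buffer limits early service, and the results are in steady state.

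## III. System Model

### A. System Description

The network has links $l=1,\dots,m$ with capacities $C_l>0$. Capacity is measured in *streams*, that is, in multiples of the highest video bit rate. Requests of class $i=1,\dots,r$ arrive as independent Poisson processes of rates $\lambda_i>0$. A class specifies a user location and a video of length $L_i$ seconds.

The video of class $i$ consists of $K_i$ consecutive *parts*, and parts of different classes have different indices. Part $k$ has length $\ell_k$, load $\rho_k=\lambda_i\ell_k$, and a finite nonempty set $\mathcal A_k\subset[0,1]^m\setminus\{0\}$ of *routes*. Delivering $v$ seconds of video per second over route $a$ simultaneously occupies $va_l$ on each link $l$. A part may be split freely among its routes.

The route sets encode the topology, the bit rates and the cache placement. For example, a request assigned to a cache in [1] has two parts: a prefix that uses the cache's outgoing link, and a suffix that also uses the origin link. We keep the Poisson requests and static placement of [1], but replace its random segment service times and per-link queues by these capacity constraints.

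The network has *depth* $H\in\mathbb N$ if $\sum_l a_l\le H$ for every route. It has *spare capacity* $\delta$ if there are $\bar a_k\in\operatorname{conv}\mathcal A_k$ with
$$\sum_k\rho_k\bar a_{k,l}+\delta\le C_l\qquad\text{for all }l.$$

For link prices $p\in\mathbb R_+^m$, define
$$c_k(p)=\min_{a\in\mathcal A_k}a\cdot p,\qquad g(p)=C\cdot p-\sum_k\rho_kc_k(p).$$
Each $c_k$ is concave and $g$ is convex. Spare capacity $\delta$ implies $g(p)\ge\delta\|p\|_1$. By linear programming duality, total speeds $(v_k)$ are feasible if and only if
$$\sum_kv_kc_k(p)\le C\cdot p\qquad\text{for all }p\ge0.\tag{1}$$

### B. Playback and Policies

Let $D(x)\ge0$ be the time, measured from the request, at which position $x\in[0,L_i]$ is delivered. With start-up delay $d_s\ge 0$, this position is played at time
$$T(x)=x+\max\Big\{d_s,\ \sup_{u\le x}\,(D(u)-u)\Big\}.$$
The stall duration is
$$\Gamma^{(i)}=T(L_i)-L_i-d_s=\Big(\sup_x\,(D(x)-x)-d_s\Big)_+.\tag{2}$$
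This is the continuous form of the definition in [1]. Requiring each segment to be complete before it plays changes (2) by at most one segment duration.

The player accepts content at most $B$ seconds before playing it:
$$T(x)-D(x)\le B\qquad\text{for all }x.\tag{3}$$
We assume $0<B\le\infty$ and $d_s\le B$, and write $B_i=\min\{B,L_i+d_s\}$.

A *policy* chooses finite delivery times and routes that satisfy the capacities and (3), and is jointly stationary with the arrivals. It may randomize, deliver out of order, and know all future requests. It is *online* if it uses only the past. Probabilities involving $\Gamma^{(i)}$ refer to a typical class-$i$ request.

### C. Price-Averaging Scheduling

For a part $k$ of class $i$, set
$$\kappa_i=1-\frac{B_i-d_s}{L_i}\in[0,1],\qquad u_k(p)=\kappa_i+c_k(p).$$
Requests download in playback order. When $q_k$ requests are downloading part $k$, let
$$\Phi(q)=\int_{\mathbb R_+^m}e^{-C\cdot p}\prod_ku_k(p)^{q_k}\,dp,$$
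and let $\nu_q$ be the probability measure with density proportional to the integrand. Let $a_k(p)$ be the cheapest route of part $k$, which is unique for almost every $p$.

The *price-averaging policy* serves each request in part $k$ over route $a$ at speed
$$\int\frac{\mathbf 1\{a_k(p)=a\}}{u_k(p)}\,\nu_q(dp).$$
The total speed of the request is therefore $\Phi(q-e_k)/\Phi(q)$. The policy is online. The term $\kappa_i$ paces the download to fit the buffer.

## IV. Download and Play Times

**Lemma 1.** *The price-averaging policy satisfies the link capacities and the buffer constraint (3).*

*Proof.* The function $w=\prod_ku_k^{q_k}$ is nonnegative, locally Lipschitz and of polynomial growth. Almost everywhere, $\partial_lw=w\sum_kq_ka_{k,l}(p)/u_k(p)$. Hence the usage of link $l$ is
$$\Phi(q)^{-1}\int e^{-C\cdot p}\,\partial_lw\,dp.$$
Integration by parts in $p_l$ bounds this by $C_l$, since the boundary term at $p_l=0$ is nonpositive.

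Since $u_k\ge\kappa_i$, we have $\Phi(q)\ge\kappa_i\Phi(q-e_k)$. Thus $D(x)-D(u)\ge\kappa_i(x-u)$ for $u\le x$. With $D(0)=0$, this gives $T(x)-D(x)\le d_s+(1-\kappa_i)L_i=B_i$. ∎

Suppose that the network has positive spare capacity. Let $P$ be a random vector in $\mathbb R_+^m$ with density proportional to $e^{-g(p)}$.

**Lemma 2.** *The price-averaging policy has a steady state in which a class-$i$ request satisfies*
$$D(x)=\kappa_ix+\int_0^xZ(x')\,dx'.$$
*On each part $k$, the process $Z$ is distributed as an initial piece of a nonnegative stationary process $Z_k$, and*
$$\mathbb E(Z_k(0)-t)_+\le\mathbb E(c_k(P)-t)_+\qquad\text{for all }t\in\mathbb R.\tag{4}$$

*Proof.* See Appendix A. ∎

## V. Stall Duration Tail Probability

The next lemma converts a bound of the form (4) into a bound on an entire trajectory.

**Lemma 3.** *Let $Z$ be a measurable nonnegative stationary process. Let $Y$ be integrable, with $S(t)=\Pr(Y>t)$ positive and log-concave on $\mathbb R$. If $\mathbb E(Z(0)-t)_+\le\mathbb E(Y-t)_+$ for all $t$, then for every $\alpha$,*
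$$\Pr\Big(\sup_{x>0}\int_0^x(Z-\alpha)>0\Big)\le e\,S(\alpha).$$

*Proof.* Let $Y_j$ be the average of $Z$ over $[jh,(j+1)h]$, and let $E_h$ be the event that some partial sum of $(Y_j-\alpha)_{j\ge0}$ is positive. The maximal ergodic theorem for integrable stationary sequences [19] states that $\mathbb E[(Y_0-\alpha)\mathbf 1_{E_h}]\ge0$. With Jensen's inequality, for $t<\alpha$ we get
$$(\alpha-t)\Pr(E_h)\le\mathbb E(Y_0-t)_+\le\mathbb E(Y-t)_+.$$
As $h\downarrow0$ through powers of two, $E_h$ increases to the event in the lemma.

The claim is trivial if $S(\alpha)=1$. Otherwise, a tangent to $\ln S$ at $\alpha$ gives $\gamma>0$ with $S(s)\le S(\alpha)e^{-\gamma(s-\alpha)}$ for all $s$. For $t=\alpha-1/\gamma$,
$$\frac{\mathbb E(Y-t)_+}{\alpha-t}=\gamma\int_t^\infty S(s)\,ds\le e\,S(\alpha).\qquad∎$$

We can now state the general bound.

**Theorem 1.** *In any network with positive spare capacity, the price-averaging policy satisfies, for every class $i$ and every $\sigma\ge0$,*
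$$\Pr(\Gamma^{(i)}>\sigma)\le e\sum_{k}\Pr\big(L_i\,c_k(P)>B_i+\sigma\big),\tag{5}$$
$$\mathbb E(\Gamma^{(i)}-\sigma)_+\le\sum_{k}\frac{\ell_k}{L_i}\,\mathbb E\big(L_i\,c_k(P)-B_i-\sigma\big)_+,\tag{6}$$
*where the sums run over the parts of class $i$.*

*Proof.* Put $\alpha=(B_i+\sigma)/L_i$. By Lemma 2 and $x\le L_i$,
$$D(x)-x-d_s-\sigma\le\int_0^x(Z-\alpha).$$
Hence $(\Gamma^{(i)}-\sigma)_+\le\int_0^{L_i}(Z-\alpha)_+$, and (4) gives (6).

If $\Gamma^{(i)}>\sigma$, then the integral of $Z-\alpha$ over an initial piece of some part is positive. The density of $P$ is log-concave, and the set $\{(p,t):c_k(p)>t\}$ is convex. Marginals of log-concave functions are log-concave [20], so $\Pr(c_k(P)>t)$ is log-concave in $t$. It is positive because $P$ has full support and $c_k$ is unbounded. Lemma 3 and a union bound over the parts give (5). ∎

Let $G_H$ denote a sum of $H$ independent exponential variables of mean one.

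**Corollary 1.** *Every network of depth $H$ and spare capacity $\delta>0$ has an online policy with*
$$\Pr(\Gamma^{(i)}>\sigma)\le eK_i\Pr\Big(G_H>\frac{\delta(B_i+\sigma)}{L_i}\Big),$$
$$\mathbb E(\Gamma^{(i)}-\sigma)_+\le\mathbb E\Big(\frac{L_iG_H}{\delta}-B_i-\sigma\Big)_+$$
*for all $i$ and $\sigma\ge0$.*

*Proof.* Run the price-averaging policy with $\mathcal A_k$ replaced by $\{\bar a_k\}$. Then $g$ is linear, and the $P_l$ are independent exponentials with rates at least $\delta$. The vector $\bar a_k$ is a convex combination of 0–1 vectors with at most $H$ ones. By convexity,
$$\mathbb E(\bar a_k\cdot P-t)_+\le\mathbb E(G_H/\delta-t)_+\qquad\text{for all }t.$$
The survival function of $G_H$ is log-concave, so the proof of Theorem 1 applies with $Y=G_H/\delta$. ∎

With dynamic redirection, the caches can share a single reserve.

**Corollary 2.** *Consider $m\ge2$ caches, each with one link of capacity $C$. Every video has unit bit rate and is stored in full at two caches, and all pairs of caches have equal load. Let the total load be $mC-\delta_{\rm tot}$, with $\delta_{\rm tot}>0$. If $C\ge4\delta_{\rm tot}(1+\ln m)$, the price-averaging policy satisfies*
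$$\Pr(\Gamma^{(i)}>\sigma)\le2e\cdot\exp\big(-\delta_{\rm tot}(B_i+\sigma)/L_i\big).$$

*Proof.* Sort the prices as $p_{(1)}\ge\dots\ge p_{(m)}\ge p_{(m+1)}=0$. Then $g(p)=\sum_jf_j\,(p_{(j)}-p_{(j+1)})$, where
$$f_j=jC-(mC-\delta_{\rm tot})\frac{j(j-1)}{m(m-1)}.$$
The gaps of $P$ are therefore independent exponentials with rates $f_j$. We have $f_m=\delta_{\rm tot}$, and $f_j\ge Cj(m-j)/(m-1)$ for $j<m$. It follows that $\sum_{j<m}\delta_{\rm tot}/f_j\le1/2$.

Let $Y$ be the sum of the first $m-1$ gaps. Then $\mathbb Ee^{\delta_{\rm tot}Y}=\prod_{j<m}(1-\delta_{\rm tot}/f_j)^{-1}\le2$. Conditioning on $Y$ gives $\Pr(\max_lP_l>t)\le2e^{-\delta_{\rm tot}t}$. Now apply (5). ∎

By comparison, any state-independent assignment of requests leaves some cache with at most $\delta_{\rm tot}/m$ spare streams.

## VI. Optimization Problem Formulation and Optimal Policies

### A. Problem Formulation

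The SDTP at a single threshold does not penalize a policy for stalling a few requests for a very long time. We therefore compare policies through the integrated tail
$$\mathbb E(\Gamma^{(i)}-\sigma)_+=\int_\sigma^\infty\Pr(\Gamma^{(i)}>s)\,ds,$$
which is the mean stall when $\sigma=0$. A lower bound on this quantity restricts every SDTP guarantee that covers all thresholds.

### B. Optimal Stall Distribution in Large Systems

Fix the classes, the routes, $d_s$ and $B$. The $n$th system has arrival rates $n\lambda_i$ and capacities $nC+\beta$, where $\beta\in\mathbb R^m$ is fixed. The function $g$ is formed from $\lambda$ and $C$.

We assume *complete resource pooling*: $g\ge0$ on $\mathbb R_+^m$, and its zero set is a single ray. This includes the case of one bottleneck link, and also that of several saturated caches connected through shared traffic. Let $y$ be the point on the ray with $C\cdot y=1$, and assume that $\Delta=\beta\cdot y>0$.

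Write $\pi_i(x)=c_k(y)$ when position $x$ of class $i$ lies in part $k$. The *price* of a class-$i$ request is $s_i=\int_0^{L_i}\pi_i(x)\,dx$, and $g(y)=0$ means that $\sum_i\lambda_is_i=1$. Define
$$\theta=\frac{2\Delta}{\sum_i\lambda_is_i^2},\qquad b=\sum_i\lambda_i\int_0^{L_i}\pi_i(x)\min\{B,d_s+x\}\,dx.\tag{7}$$
Thus $b$ is the price-weighted average of how early content can be sent.

**Theorem 2.** *Assume complete resource pooling and $\Delta>0$.*

*(a) Every sequence of policies, including policies that know the future, satisfies*
$$\liminf_{n\to\infty}\ \sum_i\lambda_is_i\,\mathbb E(\Gamma^{(i)}-\sigma)_+\ge\frac{e^{-\theta(b+\sigma)}}{\theta}\qquad\text{for all }\sigma\ge0.$$

*(b) There is a sequence of online policies, defined for large $n$, under which every class $i$ satisfies*
$$\Pr(\Gamma^{(i)}>\sigma)\to e^{-\theta(b+\sigma)}\quad\text{for all }\sigma>0,$$
$$\mathbb E(\Gamma^{(i)}-\sigma)_+\to\frac{e^{-\theta(b+\sigma)}}{\theta}\quad\text{for all }\sigma\ge0.$$

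*Proof.* Part (a) is proved in Appendix B and part (b) in Appendix C. ∎

The policy in (b) tracks one virtual workload for the whole network. From it, each arriving request receives a lag, and its playback schedule is shifted by that lag to give its transmission schedule. A negative lag is prefetching, and a positive lag is a stall.

### C. Required Spare Capacity

Theorem 2 describes one bottleneck. In a hierarchy, the contributions of the tiers can add up under every policy.

**Lemma 4.** *Let $B<\infty$. For all $H\in\mathbb N$ and $L,\delta,\eta>0$, there is a tree network of depth $H$, with one-part videos of length $L$ and exactly $\delta$ spare streams on each link, in which every policy satisfies*
$$\max_i\mathbb E\,\Gamma^{(i)}\ge\frac{HL}{2\delta}-B-\eta.$$

*Proof.* See Appendix B. ∎

**Theorem 3.** *Let $H\in\mathbb N$, $0<\varepsilon\le1$ and $B\le L<\infty$, and put*
$$\delta_0=\frac LB\Big(H+\ln\frac1\varepsilon\Big).$$

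*(a) Every network of depth $H$, with videos of length at most $L$ and spare capacity $2\delta_0$, has an online policy such that, for all $i$ and $\sigma\ge0$,*
$$\mathbb E\,\Gamma^{(i)}\le\varepsilon B,\qquad\Pr(\Gamma^{(i)}>\sigma)\le2K_i\,\varepsilon\,e^{-\sigma/B}.$$

*(b) For $0<\delta<\delta_0/8$, there is a tree network of depth at most $H$, with one-part videos of length $L$ and spare capacity $\delta$, in which every policy has a class with $\mathbb E\,\Gamma^{(i)}>\varepsilon B$. In particular, no policy in that network achieves $\Pr(\Gamma^{(i)}>\sigma)\le\varepsilon e^{-\sigma/B}$ for all $i$ and $\sigma$.*

*Proof.* (a) We have $(B_i+\sigma)/L_i\ge(B+\sigma)/L$ and $\Pr(G_H>t)\le2^He^{-t/2}$. For $\delta=2\delta_0$, these give
$$\Pr\Big(G_H>\frac{\delta(B_i+\sigma)}{L_i}\Big)\le(2/e)^H\,\varepsilon\,e^{-\sigma/B}.$$
The tail bound follows from Corollary 1. So does the mean bound, after integrating this inequality over $\sigma$.

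(b) Put $\gamma=\delta B/L$. Then $\gamma<H/4$ or $\gamma<\frac14\ln(1/\varepsilon)$. In the first case $HL/(2\delta)-B>B$, and Lemma 4 with small $\eta$ proves the claim.

In the second case, apply Theorem 2(a) to one class on one link with $\delta$ spare streams. Here $\theta=2\delta/L$ and $b\le B$. The smallest achievable mean stall therefore has lower limit at least
$$\frac{B}{2\gamma}e^{-2\gamma}>Be^{-4\gamma}>\varepsilon B.$$
Take $n$ large. ∎

### D. Cache Placement Optimization

Consider the architecture of [1] with one edge router and videos of unit bit rate. Cache $j$ has storage $S_j$, an origin link of capacity $C_j^o$, and a link of capacity $C_j^e$ to the router. Let $x_{ij}$ be the fraction of video $i$ served from the storage of cache $j$, and $o_{ij}$ the fraction fetched from the origin through cache $j$. Consider the linear program
$$
\begin{aligned}
\max_{x,o\ge0,\ \delta}\quad&\delta\\
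\text{s.t.}\quad&\textstyle\sum_j(x_{ij}+o_{ij})=1&&\forall i,\\
&\textstyle\sum_iL_ix_{ij}\le S_j&&\forall j,\\
&\textstyle\sum_i\lambda_iL_io_{ij}+\delta\le C_j^o&&\forall j,\\
&\textstyle\sum_i\lambda_iL_i(x_{ij}+o_{ij})+\delta\le C_j^e&&\forall j.
\end{aligned}
$$

**Corollary 3.** *Suppose that segments may be striped across caches. The optimal value $\delta^*$ is the largest spare capacity of any static placement. If $\delta^*>0$, there are a placement and an online policy with*
$$\Pr(\Gamma^{(i)}>\sigma)\le(1+t)\,e^{1-t},\qquad t=\delta^*(B_i+\sigma)/L_i.$$

*Proof.* A placement with spare capacity $\delta$ gives a feasible point, because a cache cannot serve from storage a larger fraction of a video than it holds. Conversely, stripe every segment of video $i$ in the optimal proportions $(x_{ij},o_{ij})$. The video then has one part and a route with entries at most one and sum at most two. Apply Corollary 1 with $H=2$ and $K_i=1$. ∎

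## VII. Evaluation

The numbers in this section are evaluations of the formulas above. We report no simulations.

*Effect of scale.* Take 600-second videos and a 60-second buffer. By Corollary 3, 104 spare streams per link keep the probability of any stall below $10^{-3}$, at every traffic volume. If players can buffer the whole video, 11 spare streams suffice. By comparison, a link carrying $10^5$ streams at playback rate needs about 980 spare streams for an overload probability of $10^{-3}$, by the normal approximation.

*Effect of cache placement.* Suppose that a single origin link is the only bottleneck, with $\delta$ spare streams, and that videos have unit bit rate. The cached volume of each video determines $\theta$ in (7). Since $\min\{B,d_s+x\}$ is nondecreasing in $x$, caching prefixes maximizes $b$ for those volumes. Prefix caching is therefore optimal among such placements, in the sense of Theorem 2.

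For example, take equally popular videos of equal length, $d_s=0$ and $B=\infty$, and cache a fraction $f$ of the catalog. Caching whole files gives the exponent $\theta b=\delta$ for the uncached videos. Caching equal prefixes gives
$$\theta b=\delta\,\frac{1+f}{1-f}.$$
At the value $f=0.35$ used in [1], the exponent more than doubles although the hit rate is unchanged.

## VIII. Conclusion

With Poisson requests and static placement, the worst-case capacity reserve needed for smooth playback is of order $(L/B)(H+\ln(1/\varepsilon))$, regardless of traffic volume. In large systems with complete resource pooling, the optimal stall is distributed as $(G_1/\theta-b)_+$, with explicit constants.

The model excludes abandonment, bit rate adaptation and random link capacities. Spare capacity is measured against the true mean load, so forecast errors need their own reserve. We have not addressed a distributed implementation of the policies, or the exact optimum without resource pooling.

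## Appendix A: Proof of Lemma 2

We use the following case of [9, Theorem 2 and Example 1]. Suppose that Poisson requests pass through their parts in order, and that the requests in part $k$ share equally a total speed $\Psi(q-e_k)/\Psi(q)$, where $\Psi>0$ and $\sum_q\Psi(q)\prod_k\rho_k^{q_k}<\infty$. Then the Markov process of counts and residual lengths has a stationary law in which:

- the counts have probabilities proportional to $\Psi(q)\prod_k\rho_k^{q_k}$;
- given the counts, the residual lengths are independent, and uniform on $(0,\ell_k)$ in part $k$.

*Steady state.* Take $\Psi(q)=\Phi(q)/\prod_kq_k!$. Summing under the integral defining $\Phi$ gives a constant multiple of $\int e^{-g}$, which is finite. Call the resulting stationary law $\Pi$.

The same computation shows how to generate the counts $Q$ under $\Pi$: draw $P$, and then draw independent Poisson variables with means $\rho_ku_k(P)$. The conditional law of $P$ given $Q=q$ is $\nu_q$. Hence
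$$\frac{\Phi(q+e_k)}{\Phi(q)}=\kappa_i+\mathbb E[c_k(P)\mid Q=q].\tag{8}$$

*A permanent request.* Add a tagged request that stays in part $k$ forever. The other requests form a network of the same kind, with $\Phi(\cdot+e_k)$ in place of $\Phi$. Since $\int u_ke^{-g}<\infty$, it has a stationary law $\Pi_k$ of the form above. Let $(X_t)$ be its stationary version.

When the other requests have counts $q$, the tagged request has speed $v=\Phi(q)/\Phi(q+e_k)$. Therefore $v\,d\Pi_k$ is a finite measure proportional to $d\Pi$.

*Change of clock.* Put $R_t=\int_0^tv(X_s)\,ds$. Since $v>0$ and $X$ is stationary, $R_t\to\infty$ almost surely. Define $\hat X_x=X_{R^{-1}(x)}$. For a bounded path functional $F$, a change of variables and stationarity give
$$\mathbb E\int_0^{R_t}F(\hat X_{x+\cdot})\,dx=t\,\mathbb E\big[v(X_0)F(\hat X)\big].$$
Composing $F$ with a shift by $x_0$ changes the left side by at most $2x_0\sup|F|$. Divide by $t$ and let $t\to\infty$. This shows that $\hat X$ is stationary under the measure weighted by $v(X_0)$. Equivalently, $\hat X$ is stationary when the Markov process starts from $\Pi$.

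*An actual request.* Poisson arrivals see time averages, so an arriving request finds the other requests distributed as $\Pi$. During its first part, it behaves like the permanent request. The state of the others is thus stationary in its position $x$, and has law $\Pi$ again when the part ends. By the strong Markov property, the same holds for each later part.

Finally, $D'(x)=1/v$. By (8), $Z=1/v-\kappa_i$ has the marginal law of $\mathbb E[c_k(P)\mid Q]$ on part $k$. Jensen's inequality gives (4). ∎

## Appendix B: Proofs of the Lower Bounds

### A. Proof of Theorem 2(a)

Let $N_i(I)$ count the class-$i$ arrivals in an interval $I$, and put $A(I)=\sum_is_iN_i(I)$. Define
$$M(z)=\sum_i\lambda_i\int_0^{L_i}\pi_i(x)\,(d_s+x+z)_+\,dx,$$
with $M(-\infty)=0$. The function $M$ is convex and nondecreasing, and
$$M(z)-M(-B)=b+z\qquad\text{for }z\ge0.\tag{9}$$
Also define
$$U_z(t)=\sum_i\int_0^{L_i}\pi_i(x)\,N_i\big((t-(d_s+x+z)_+,\,t]\big)\,dx.$$
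This is the price of the requested content whose stall-free play time, shifted by $z$, is later than $t$. It has mean $nM(z)$ and variance $O(n)$.

Let $W(t)$ be the price of all content that is requested but undelivered at time $t$. Constraint (3) gives $D(x)\ge d_s+x-B$, so $W(t)\ge U_{-B}(t)$. By (1) at $p=y$, the network delivers price at rate at most $n+\Delta$. For every $u\ge0$, therefore,
$$W(0)\ge U_{-B}(-nu)+A((-nu,0])-(n+\Delta)nu.\tag{10}$$

Let $O$ be the price of the content that is undelivered at time $0$ and at least $\sigma$ past its stall-free play time. Then $O\ge(W(0)-U_\sigma(0))_+$. By Campbell's formula and (2),
$$\mathbb EO=n\sum_i\lambda_i\int_0^{L_i}\pi_i(x)\,\mathbb E(D(x)-d_s-x-\sigma)_+\,dx\le n\sum_i\lambda_is_i\,\mathbb E(\Gamma^{(i)}-\sigma)_+.\tag{11}$$

Fix a finite set $S\subset[0,\infty)$. By the central limit theorem, the right side of (10), divided by $n$, converges in law, jointly over $u\in S$, to $M(-B)+\xi(u)$. Here $\xi$ is a Brownian motion with drift $-\Delta$ and variance parameter $\sum_i\lambda_is_i^2$. Also, $U_\sigma(0)/n\to M(\sigma)$ in probability. Fatou's lemma and (9) give
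$$\liminf_n\ \mathbb EO/n\ge\mathbb E\Big(\max_{u\in S}\xi(u)-b-\sigma\Big)_+.$$
Let $S$ increase to a dense set. The supremum of $\xi$ is exponential with rate $\theta$, so the right side tends to $e^{-\theta(b+\sigma)}/\theta$. Combine this with (11). ∎

### B. Proof of Lemma 4

All videos have length $L$ and unit bit rate, and content is counted in seconds of video. Put $M(z)=L^{-1}\int_0^L(d_s+x+z)_+\,dx$.

A tree of height zero is a single class with no link. A tree of height $h$ consists of $n$ independent copies of a tree of height $h-1$, all fed through one new link whose capacity is its load plus $\delta$.

We claim that for every $h$ and $\eta>0$, some tree of height $h$, with total request rate $\Lambda$, has the following property. There is a nonnegative, integrable, stationary functional $F(t)$ of its arrivals such that the undelivered content satisfies $W(t)\ge F(t)$ under every feasible schedule, and
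$$\mathbb EF\ge\Lambda L\Big(M(-B)+\frac{hL}{2\delta}-\eta\Big).\tag{12}$$

For $h=0$, take $F=U_{-B}$ with unit prices. For the inductive step, take $n$ copies of a tree that satisfies the claim with $\eta/2$. Let each have rate $\Lambda$, and let $F_1,\dots,F_n$ be their functionals. For a finite set $S\subset[0,\infty)$ containing $0$, put
$$F'(t)=\max_{u\in S}\Big\{\sum_jF_j(t-nu)+A((t-nu,t])-(n\Lambda L+\delta)nu\Big\},$$
where $A$ is the total requested content. Any schedule restricts to a feasible schedule of each copy. The capacity of the new link then gives $W\ge F'\ge0$, and $F'$ is integrable and stationary.

By the law of large numbers and the central limit theorem, $F'(0)/n$ converges in law to $\mathbb EF_1+\max_{u\in S}\xi(u)$, where $\xi$ has drift $-\delta$ and variance parameter $\Lambda L^2$. We have $\mathbb E\sup\xi=\Lambda L^2/(2\delta)$. Choose $S$ so that $\mathbb E\max_S\xi$ is within $\Lambda L\eta/4$ of this value. For large $n$, Fatou's lemma gives (12) for the new tree.

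At height $H$, apply the computation (11) with $\sigma=0$:
$$\Lambda L\max_i\mathbb E\,\Gamma^{(i)}\ge\mathbb EF-\Lambda L\,M(0).$$
Since $M(0)-M(-B)\le B$, the lemma follows from (12). ∎

## Appendix C: Proof of Theorem 2(b)

We use $N_i$, $A$ and $M$ from Appendix B-A. Let $L=\max_iL_i$, and fix $0<\eta<\min\{b,1/2\}$. Choose $z_0\in(-B,0)$ with $M(z_0)=M(-B)+\eta$. By convexity, the slope of $M$ on $[z_0,\infty)$ is bounded away from zero. Fix $0<h\le\eta$ with
$$|z_0|+(L+3)h\le B.\tag{13}$$
Throughout, $n$ is large, and constants may depend on $\eta$ and $h$. A quantity is *negligible* if it is $O(n^{-c})$ for every $c$.

### A. Release Times

Put
$$X(I)=A(I)-(n+(1-\eta)\Delta)|I|,\qquad V(t)=\sup_{0\le u\le n^2}X((t-u,t]).$$
Define the lag $z(t)\ge z_0$ by
$$M(z(t))=M(z_0)+\min\{V(t)/n,\ n^{0.05}\}.\tag{14}$$
In particular, $z(t)=O(n^{0.05})$. A request arriving at time $t$ *releases* position $x$ at time $t+r(x)$, where
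$$r(x)=(d_s+x+z(t))_+.$$
*Batch* $j$ is the content released in the slot $I_j=((j-1)h,jh]$.

Call slot $j$ *good* if all intervals $I\subset[jh-3n^2,jh]$ satisfy the following conditions, and *bad* otherwise.

- (G1) If $|I|\le n^{0.1}$, then $|N_i(I)-n\lambda_i|I||\le n^{0.6}$ for all $i$.
- (G2) $X(I)\le n^{1.05}$, and $X(I)<0$ if $|I|\ge n^2$.

A slot is bad with negligible probability. To see this, round endpoints to a grid of mesh $1/n$. By monotonicity of the counts, this costs $O(1)$ in each threshold and leaves polynomially many intervals. For (G1), use the Poisson Chernoff bound. For (G2), use
$$\mathbb E\,e^{\vartheta X(I)/n}\le e^{-\vartheta'|I|/n},\tag{15}$$
which holds for suitable small constants $\vartheta,\vartheta'>0$ by expanding the compound Poisson moment generating function.

### B. Transmission of the Batches

Let slot $j$ be good, let $t$ be one of its endpoints, and let $t'\in[t-n^{0.1},t]$. Then
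$$V(t')+X((t',t])\le V(t)\le V(t')+\sup_{s\in[t',t]}X((s,t]).\tag{16}$$
The first inequality uses (G2) to discard intervals longer than $n^2$. By (G1), $V(t)-V(t')=O(n^{0.6})$. Hence $z(t)-z(t')=O(n^{-0.4})$.

Let $Y_k(t)$ be the requested but unreleased content of part $k$, which belongs to class $i$. Only requests of age $O(n^{0.05})$ contribute, and their lags are $z(t)+O(n^{-0.4})$. By (G1),
$$Y_k(t)=n\lambda_i\int_{\text{part }k}(d_s+x+z(t))_+\,dx+O(n^{0.6}).\tag{17}$$
The amount of part $k$ in batch $j$ is therefore
$$v_k=\ell_kN_i(I_j)+Y_k((j-1)h)-Y_k(jh)=n\rho_kh+O(n^{0.6}).$$

We send a good batch at constant total speeds $v_k/\tau_j$, in time
$$\tau_j=\frac{\sum_kv_kc_k(y)}{n+\Delta}=h+O(n^{-0.4}).$$
To verify (1), write the slack at price $p$ as
$$n\,g(p)+\Big[\beta\cdot p-\sum_k(v_k/\tau_j-n\rho_k)\,c_k(p)\Big].$$
Both terms vanish at $y$. On the simplex $\{p\ge0:C\cdot p=1\}$, the convex piecewise linear function $g$ has $y$ as its only zero, so it is at least a positive constant times $\|p-y\|$. The bracket is Lipschitz with constant $O(n^{0.6})$. The slack is therefore nonnegative, and the speeds are feasible.

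Next put $E(t)=\sum_kc_k(y)Y_k(t)-V(t)-nM(z_0)$. By (14), (17) and (G2), $E(t)=O(n^{0.6})$ at the endpoints of good slots. The first inequality of (16) gives
$$\tau_j-h+\mu\le\frac{E((j-1)h)-E(jh)}{n+\Delta},\qquad\text{where }\mu=\frac{\eta\Delta h}{n+\Delta}.$$
The right side telescopes. Over any run of consecutive good slots,
$$\sum_j(\tau_j-h+\mu)\le O(n^{-0.4})\le h.\tag{18}$$

We send a bad batch one request at a time, each in playback order, at speed $\min_l(nC_l+\beta_l)$. We then idle if necessary so that its duration $\tau_j$ is at least $h$. This duration is at most $h$ plus $O(1/n)$ times the number of arrivals in $(jh-n^{0.1},jh]$, so each of its moments is polynomially bounded in $n$.

Batches are sent in order. Batch $j$ starts at time $jh+w_j$, where
$$w_j=\sup_{J\ge0}\sum_{l=j-J}^{j-1}(\tau_l-h).$$
This rule is online and stationary. We next show that $w_j$ is finite and small.

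### C. Transmission Delay

Put $\chi_l=(\tau_l+h)\mathbf 1\{l\text{ is bad}\}$. Splitting the sum into good runs and bad slots, and using (18), gives
$$w_j\le h+\zeta_j,\qquad\zeta_j=\sup_{J\ge0}\sum_{l=j-J}^{j-1}(\chi_l-\mu).$$
By the Cauchy–Schwarz inequality, $\mathbb E\chi_l^8$ is negligible. In particular, $\mathbb E\chi_l\le\mu/2$.

Each $\chi_l$ depends only on the arrivals in $[lh-3n^2,lh]$. Splitting the indices into $O(n^2)$ residue classes bounds $\zeta_j$ by a sum of $O(n^2)$ suprema of random walks with i.i.d. steps distributed as $\chi_l-\mu$. For one such walk, let $\bar S_J$ be the centered sum of $J$ steps. The square of its supremum is at most
$$\sum_{J\ge1}\frac{\bar S_J^{\,8}}{(J\mu/2)^6}.$$
Expanding the power gives $\mathbb E\bar S_J^{\,8}=O(J^4\,\mathbb E\chi_l^8)$. Since $1/\mu=O(n)$, it follows that $\mathbb E\zeta_j^2$ is negligible.

Content in batch $j$ is delivered within $4h+\zeta_j+\chi_j$ of its release. Every request therefore satisfies
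$$r(x)\le D(x)\le r(x)+4h+\Xi,\tag{19}$$
where $\Xi$ is the sum of $\zeta_j+\chi_j$ over its arrival slot and the next $\lceil n^{0.1}/h\rceil$ slots. The mean of $\Xi$ for a typical class-$i$ request is $\mathbb E[N_i(I_0)\,\Xi]/(n\lambda_ih)$, with $\Xi$ taken for slot $0$. This is negligible, again by Cauchy–Schwarz.

### D. Buffer Constraint

Let $u\le x$ be positions of a request with lag $z$. We claim that
$$D(x)-D(u)\ge r(x)-r(u)-(L+3)h.$$
If the positions lie in the same batch, then $r(x)-r(u)\le h$, and the batch either lasts at most $2h$ or is sent in playback order. If they lie in different batches, every intermediate batch lasts at least $(1-h)h$, so $D(x)-D(u)\ge(1-h)(r(x)-r(u)-2h)$. The claim follows in both cases.

The definition of $r$ and the bound $z\ge z_0$ give
$$(x-u)-(r(x)-r(u))\le|z_0|,\qquad d_s+x-r(x)\le|z_0|.$$
Together with $D(x)\ge r(x)$ and (13), these inequalities prove (3) on every sample path.

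### E. The Limit

By (2) and (19), a request with lag $z$ satisfies
$$z_+\le\Gamma^{(i)}\le z_++4h+\Xi.$$
By (9) and (14),
$$z_+=\big(\min\{V/n,\ n^{0.05}\}-b+\eta\big)_+.$$

At an arrival, $V$ has its time-stationary law up to the bounded price of the arriving request. The process $X((-nu,0])/n$ converges on compact sets of $u$ to a Brownian motion with drift $-(1-\eta)\Delta$ and variance parameter $\sum_i\lambda_is_i^2$. By (15) and the maximal inequality for nonnegative supermartingales,
$$\Pr\Big(\sup_{u\ge u_0}X((-nu,0])>nv\Big)\le e^{-\vartheta v-\vartheta'u_0}\qquad\text{for }u_0,v\ge0.$$
Thus $V/n$ is uniformly integrable and converges in law to an exponential variable with rate $(1-\eta)\theta$.

It follows that the Wasserstein-1 distance between the law of $\Gamma^{(i)}$ and that of
$$\Big(\frac{G_1}{(1-\eta)\theta}-b+\eta\Big)_+$$
has upper limit at most $4h\le4\eta$. Now let $\eta=\eta_n$ tend to zero sufficiently slowly. Then, for every class, $\Gamma^{(i)}$ converges in this distance to $(G_1/\theta-b)_+$. Both limits in Theorem 2(b) follow. ∎
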